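# How much a known MAP helps: topological bounds for next-best explanations and dynamic abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar and Hedetniemi proved that two problems on belief networks are NP-hard to approximate even when the most probable explanation (MAP) is supplied. One is to find the next-best explanation. The other, dynamic abduction, is to find the MAP after observations are added or withdrawn. We give nearly matching bounds on the best approximation ratio for both problems on each individual network topology.

Each problem has its own parameter $p_t$. It counts the nodes that must be pruned, descendants included, to bring the relevant part of the network down to treewidth $t$. Suppose that the number of values per variable is fixed, the in-degree is logarithmic, and $t$ is polylogarithmic. Given advice that depends only on the topology, we achieve in quasi-polynomial time a ratio whose logarithm is at most $p_t$ times a logarithmic factor. Conversely, suppose that variables have at least eight values and that 3SAT on formulas of length $m$ needs circuits of size $2^{m^{\Omega(1)}}$. Then quasi-polynomial circuits cannot bring the logarithm of the ratio below order $\min(n,p_t^{1-\varepsilon}/t)$ on any large $n$-node topology, for a suitable polylogarithmic $t$. The lower bounds rest on an excluded grid theorem in which the grid is placed before an adversary prunes the network, and must stay attached to prescribed nodes.

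*Keywords:* Bayesian belief networks; Next-best explanation; Dynamic abduction; Approximation; Treewidth; Grid minors

## 1. Introduction

A diagnostic system seldom starts from nothing. It has a best explanation and is asked for alternatives, or it receives a new finding and must revise its answer. Charniak and Santos [3] called the second task dynamic abduction. Shimony [22] proved that finding a MAP is NP-hard. Abdelbar and Hedetniemi [1] proved that approximating it is NP-hard, and that this remains so for both of these tasks. They also ruled out, for MAP itself, ratio bounds polynomial in the depth of the network or in its number of cycles.

These proofs choose the network. A user already has one, and wants to know what a known explanation is worth on that network. For inference from scratch, large treewidth is known to be an obstacle on arbitrary families of graphs, under standard assumptions [2,13,16]. Kwisthout [12] obtained related results for approximating marginal MAP. Romero, Wrochna and Živný [20] gave a structural condition sufficient for approximation schemes for Max-CSPs. None of these results says which ratio is attainable once an explanation is supplied.

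Treewidth cannot answer that question. Consider an $n$-node square grid without evidence. If its arcs run from the black to the white squares of a chessboard, our results show that the MAP yields a second-best explanation within a polynomial ratio, although approximating the MAP itself requires ratio $2^{n^{1-o(1)}}$. If the arcs run rightwards and downwards, the second-best explanation requires ratio $2^{n^{1-o(1)}}$ even when the MAP is given. (Both lower bounds are under the assumptions in the abstract.)

We identify the quantities responsible for this difference. Theorem 10 treats the $(K+1)$st-best explanation given the best $K$, with $K$ part of the input. Theorem 11 treats the addition or withdrawal of any set of observations. Each gives an algorithm and a nearly matching reduction from 3SAT. Both the algorithms and the reductions use advice that depends on the topology, and the reductions need eight values per variable. The reductions use the penalty nodes of [1,22]. Thus the theorems say that, up to the stated losses, penalty nodes account for all the hardness of these two problems.

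## 2. Belief networks and their topologies

A belief network consists of a directed acyclic graph (DAG) $G$ on a set $V$ of $n\ge2$ variables, and a table of rational conditional probabilities for each variable. Every variable has $q$ values, where $q$ is fixed. Let $\Delta$ be the largest in-degree. Logarithms are binary, and $L=\lceil\log n\rceil$. For a full assignment $x$, let $f_u(x)$ be the entry that $x$ selects in the table of $u$, and put

$$W_S(x)=\prod_{u\in S}f_u(x),\qquad P(x)=W_V(x).$$

Evidence assigns values to a set $E$ of observed nodes and is assumed to have positive probability. An *explanation* is a full assignment that extends it. A procedure has ratio $\rho$ if its output has at least $1/\rho$ times the optimal probability. A *topology* specifies $G$ and the observed nodes, but not the tables or the observed values.

Let $H=G_E$ be $G$ without the arcs leaving $E$. On explanations, $f_u$ depends only on $u$ and its parents in $H$. Graph notions refer to $H$ unless we say otherwise. Connectivity, minors and treewidth ignore directions. The sets $\operatorname{anc}(S)$ and $\operatorname{desc}(S)$ of ancestors and descendants include $S$. A *source* of a set is a member with no parent in that set.

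A set is *closed* if it contains the children of its members. It is *prunable* if it is closed and disjoint from $E$, so that it can be removed by successive deletion of barren nodes [21]. To complete an assignment *greedily* on a prunable set $X$, visit $X$ in topological order and give each node a most probable value. This makes $W_X\ge q^{-|X|}$ and does not affect $W_{V\setminus X}$.

For $R\subseteq V$, the *$R$-part* of $H-X$ is the union of the components that meet $R$. Define

$$b_t(H,E,R)=\min\{|X| : X\text{ is prunable and the $R$-part of }H-X\text{ has treewidth at most }t\},$$

with $\min\emptyset=\infty$.

Adding to each bag of a width-$t$ tree decomposition the parents of its members gives a decomposition of the moral graph. Hence the best assignment, or the $K$ best, on a part of treewidth $t$ can be found in time $q^{O((t+1)(\Delta+1))}$ times a polynomial in $K$ and the input length [17]. We call an algorithm *$t$-efficient* if it runs within this bound, given advice of polynomial length that depends only on the topology and $t$. Our advice consists of node sets and tree decompositions. We do not claim that it can be computed efficiently.

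A problem is *$(m,z)$-hard* on a topology if 3SAT on formulas of length $m$ can be decided with one call to any procedure that has ratio less than $(6/5)^z$ on that topology. The reduction may use time polynomial in $n,m,z,q^\Delta$, and advice that does not depend on the formula. Advice is used in the same way in [2].

## 3. Placing a hard problem in a given topology

Fix $g\ge2$. By *the grid* we mean the $g\times g$ grid. A *labelling* maps the nodes of a graph to grid vertices. A *model* consists of a nonempty connected set for each grid vertex $p$, all of whose nodes are labelled $p$, such that the sets of adjacent grid vertices are joined by an edge.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $H$ be a DAG with at most $n$ nodes, let $E$ and $R$ be sets of nodes, and let $t\ge(gL)^c$. There is a labelling such that, for every prunable $X$ with*

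$$|X|<b_t(H,E,R)^{1-\varepsilon}/t,$$

*the $R$-part of $H-X$ contains a model.*

The labelling is chosen before $X$, in contrast to results that find a grid after the damage is known [9]. We first show how a labelling is turned into probability tables, and then prove the theorem.

### 3.1. Definition of GRID COLORING

An instance marks each edge of the grid as *equal*, *unequal* or *free*. The question is whether the vertices can be given three colors in accordance with the marks. Three-coloring planar graphs of degree at most four is NP-complete [11], and such graphs can be embedded in a grid in polynomial time [23]. Mark one edge of each embedded path unequal, its other edges equal, and all unused edges free. This reduces 3SAT on formulas of length $m$ to GRID COLORING with $g=m^{O(1)}$.

### 3.2. Transformation

We use eight values: *off*, three colors, and four *alarms*. Any further values have probability zero.

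**Construction 2.**
*Input:* $H=G_E$, a closed set $D$, a labelling of $D$, and an instance of GRID COLORING.
*Output:* Tables for $G$, and the evidence that every node of $E$ is off.

Here "parent" means parent in $H[D]$. A color is *admissible* at $u$ if all parents of $u$ are colored, it equals the color of each parent with the same label as $u$, and it obeys the mark towards each parent with an adjacent label.

1. A node outside $D$ is off with probability 1.
2. A node of $D\setminus E$ that has parents is off with probability 1 if they are all off. Otherwise each admissible color has probability $1/3$, and the remainder is divided equally among the alarms.
3. A node of $D\cap E$ is off if all its parents are off or some color is admissible. Otherwise it takes a fixed alarm value.
4. Assign each node of $D\setminus E$ to a source of $D$ among its ancestors. Let $n_u$ nodes be assigned to the unobserved source $u$. At $u$, each color has probability $p_u/3$ and off has probability $p_u(1+\frac1{10n})3^{-n_u}$, where $p_u$ normalizes the sum.

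Let $P_0=3^{-|D\setminus E|}\prod_u p_u$. For an explanation $x$, let $X(x)$ be its set of alarm nodes and $o(x)$ the number of unobserved sources of $D$ that are off.

**Lemma 3.** *Let $x$ be an explanation with $P(x)>0$. Then $X(x)$ is prunable, and in each component of $H[D]-X(x)$ the unobserved nodes are all off or all colored. If a colored component contains a model, the instance is colorable. Moreover,*

$$P(x)\le P_0\left(1+\tfrac1{10n}\right)^{o(x)}\left(\tfrac34\right)^{|X(x)|},\tag{1}$$

*with equality if $X(x)=\emptyset$.*

**Proof.** A child of an alarm node is an alarm node, and the evidence contains no alarm. An unobserved off node has only off parents, and a colored node has only colored parents. The parents of an observed node are all off or all colored. Observed nodes have no children, so those in a colored component may be given admissible colors independently. A model in that component then determines a valid coloring of the grid.

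For (1), distribute the factor $3^{-n_u}$ of each off source among the nodes assigned to it. An unobserved node outside $X(x)$ lies in the same component as its source. It therefore contributes exactly $1/3$, through its source if it is off and through its own table if it is colored. An alarm node contributes at most $1/4$. ∎

Three consequences will be used. The all-off assignment is the unique MAP. If the instance is colorable, coloring each node of $D\setminus E$ according to its label gives probability $P_0$. Finally, since $(1+\frac1{10n})^n<10/9$,

$$P(x)\le(5/6)^{|X(x)|}P_0\quad\text{whenever }X(x)\ne\emptyset.\tag{2}$$

### 3.3. Grids that survive the deletion of edges

The proof of Theorem 1 uses three published results.

**(F1)** There is an integer $c_0$ such that every graph with no $g\times g$ grid minor has a tree decomposition whose bags have at most $\kappa=g^{c_0}$ vertices [5]. In particular, for any nonnegative vertex weights, the removal of some bag leaves components of at most half the total weight.

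**(F2)** Suppose that jobs of size at most $\theta$ are assigned fractionally to machines, with loads at most $T$. Then there is an integral assignment with loads at most $T+\theta$ that uses only pairs in the support of the fractional one [15].

**(F3)** There is an integer $c_1$ with the following property [10,14]. Consider a graph with at most $2n$ vertices, positive vertex capacities, and a set $T$ of at least two terminals. Either $\lambda$ units of flow can be routed simultaneously between all pairs of terminals, or there is a partition $(A,S,B)$ of the vertices, with no edge from $A$ to $B$, such that $S$ has capacity less than $c_1L\lambda\,|T\setminus A|\,|T\setminus B|$. A path uses capacity at all its vertices, including its ends.

In this subsection $F$ is a loopless undirected multigraph with at most $n$ vertices, nonnegative edge weights $w$, and a nonnegative vertex measure $\mu$ of total $|\mu|$. For a vertex set $S$, let $\delta(S)$ be the weight of the edges leaving it, and put

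$$d(S)=\mu(S)+\delta(S),\qquad \operatorname{vol}(S)=\sum_{v\in S}d(v).$$

The graph is *$\beta$-linked* if $\delta(S)\ge\beta\min(\mu(S),|\mu|-\mu(S))$ for every $S$. Let $F\langle A\rangle$ be the induced graph $F[A]$ with the measure $\mu_A(v)=\mu(v)+w(v,V(F)\setminus A)$. Its total measure is $d(A)$, and each $d(v)$ is unchanged. The set $A$ is $\beta$-linked if $F\langle A\rangle$ is. Contracting the parts of a partition $\mathcal P$, and adding their measures, gives $F/\mathcal P$. This graph is $\beta$-linked if $F$ is.

A *majority component* has measure greater than $|\mu|/2$. We call $F$ *$r$-robust* if it has a labelling such that, for every edge set $Y$ with $w(Y)<r$, the graph $F-Y$ has a majority component containing a model. Put

$$\alpha=\frac1{4L},\qquad\Gamma=\frac{150\kappa}{\alpha^2}.$$

The first lemma is a standard well-linked decomposition [6,18]. The use of extremal partitions into such sets follows ideas of Chuzhoy [7] and of Chekuri and Chuzhoy [4].

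**Lemma 4.** *Every vertex set $S$ has a partition into $\alpha$-linked sets $A$ with $\sum d(A)\le2d(S)$.*

**Proof.** While a part $A$ is not $\alpha$-linked, split it along a violating cut $(A_1,A_2)$ with $|A_1|\le|A_2|$. The potential $\sum d(A)(L+\log|A|)$ changes by at most $4Lw(A_1,A_2)-\mu_A(A_1)<0$. It starts at no more than $2Ld(S)$ and is always at least $L\sum d(A)$. ∎

**Lemma 5.** *Let $F$ be $\alpha$-linked, with $d(v)\le\theta$ for all $v$. If $w(Y)+\kappa\theta<\alpha|\mu|/3$, then $F-Y$ has a majority component with a grid minor.*

**Proof.** Otherwise (F1) gives a set $C$ of at most $\kappa$ vertices such that all components of $F-Y-C$ have measure at most $|\mu|/2$. So do the single vertices of $C$. Some union of these sets has measure between $|\mu|/3$ and $2|\mu|/3$. Its boundary weighs at most $w(Y)+\kappa\theta$, a contradiction. ∎

**Lemma 6.** *Let $F$ be $\alpha$-linked, and let $\mathcal P$ be a partition into $\beta$-linked sets, where $0<\beta\le1$. If $F/\mathcal P$ is $r$-robust and $r\le\alpha|\mu|/4$, then $F$ is $(\beta r/2)$-robust.*

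**Proof.** Give each vertex the label of its part, and let $w(Y)<\beta r/2$. The *core* of a part $A$ is a component of $F[A]-Y$ of greatest $\mu_A$-measure. The other components have total $\mu_A$-measure at most $2/\beta$ times the weight of $Y$ inside $A$.

Let $Y'$ consist of the edges between parts that belong to $Y$ or have an end outside the cores. Then $w(Y')<r$, and the vertices outside the cores have $\mu$-measure less than $r$. Take the majority component of $F/\mathcal P-Y'$. The union of its cores is connected in $F-Y$, contains a model, and has measure greater than $|\mu|/4$. The component of $F-Y$ containing this union has boundary less than $\alpha|\mu|/4$, so it is a majority component. ∎

We first treat graphs whose volume is not much larger than their measure.

**Lemma 7.** *Let $F$ be $\alpha$-linked, and let $\theta=|\mu|/\Gamma>0$. Suppose that $d(v)\le\theta$ for all $v$ and that $\operatorname{vol}(V(F))\le N\theta$ for an integer $N$. Then $F$ is $\theta/(2^9N^5L^2)$-robust.*

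**Proof.** Let $\eta=1/(4N^2L)$. Among partitions whose parts have volume at most $4\theta$, choose $\mathcal P$ to minimize

$$(\text{weight of the edges between parts})+\eta\sum_{A\in\mathcal P}\operatorname{vol}(A)\log|A|.$$

Splitting a part lowers the second term by at least $\eta$ times the smaller of the two volumes. Hence every part is $\eta$-linked.

Call a part *large* if its volume exceeds $\theta$, and *small* otherwise. There are fewer than $N$ large parts. The small parts can be packed into at most $N$ bins, each of volume at most $2\theta$. Merging all parts in one or two bins raises the second term by at most $4\eta\theta L=\theta/N^2$. By minimality, the edges between small parts weigh at most $\theta$ in total.

Work in $F'=F/\mathcal P$. A small vertex $u$ is an *orphan* if at most half of $\delta(u)$ goes to large vertices. The edges at orphans weigh at most $4\theta$. For any other small $u$, call a large vertex $A$ *eligible* if $w(u,A)\ge\delta(u)/(4N)$. The eligible vertices receive at least a quarter of $\delta(u)$. Regard $u$ as a job of size $\delta(u)$, and distribute it among them in proportion to $w(u,A)$. The load of $A$ is at most $4\delta(A)\le16\theta$. By (F2) there is an integral assignment with loads at most $17\theta$.

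A large vertex and the vertices assigned to it form a *star*. Since $F'$ is $\alpha$-linked, each small $u$ has $d(u)\le2\delta(u)/\alpha$. Thus each star has $d\le38\theta/\alpha$. Each star is also $\alpha/(8N)$-linked, as one sees by considering the side of a cut that omits the large vertex.

Contract the stars to obtain $F''$. Let $Y_0$ contain the edges at orphans, and all edges between pairs of stars that are joined by total weight less than $\theta/N^2$. Then $w(Y_0)\le5\theta$, and

$$5\theta+38\kappa\theta/\alpha<50\kappa\theta/\alpha=\alpha|\mu|/3.$$

By Lemma 5, the majority component of $F''-Y_0$ has a grid minor, which we label as a model. Deleting weight less than $\theta/N^2$ destroys no adjacency of $F''-Y_0$. So $F''$ is $(\theta/N^2)$-robust. Two applications of Lemma 6 show that $F$ is robust with parameter

$$\frac{\theta}{N^2}\cdot\frac{\alpha}{16N}\cdot\frac\eta2=\frac{\theta}{2^9N^5L^2}.\qquad∎$$

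We next remove the condition on the volume. For positive integers $h$ and $\zeta$, put

$$k=\lceil(3\zeta)^{1/h}\rceil,\qquad N=16k\Gamma.$$

**Lemma 8.** *Let $F$ be 1-linked, with $d(v)\le\theta$ for all $v$ and $|\mu|\ge(4\Gamma)^{h+1}\theta>0$. Suppose that $F-Z$ has no grid minor for some set $Z$ of fewer than $\zeta$ vertices. Then $F$ is $\theta/(2^{12}N^5L^3)$-robust.*

**Proof.** Let $\theta_j=(4\Gamma)^j\theta$. Let $M_j$ be the minimum of $\sum d(A)$ over partitions of $V(F)$ into $\alpha$-linked sets with $d(A)\le\theta_j$. Always $M_j\ge|\mu|$.

Apply Lemma 4 to $V(F)\setminus Z$. The resulting parts have no grid minor, so Lemma 5 gives $d(A)\le3\kappa\theta/\alpha\le\theta_1$ for each of them. Adding the vertices of $Z$ as singletons shows that

$$M_1\le2|\mu|+3|Z|\theta\le3\zeta|\mu|.$$

Consequently $M_{j+1}\ge M_j/k$ for some $1\le j\le h$.

Contract a partition attaining $M_j$ to obtain $F'$, and take volumes in $F'$ from now on. The total volume is $M_j$. By minimality and Lemma 4,

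$$d(S)\le\theta_j/2\quad\Longrightarrow\quad\operatorname{vol}(S)\le2d(S)\le\theta_j\tag{3}$$

for every $S\subseteq V(F')$. By Lemma 6 it suffices to prove that $F'$ is $r$-robust for $r=\theta/(2^9N^5L^2)$. If $M_j\le8k|\mu|$, this follows directly from Lemma 7.

Otherwise give $F'$ the measure $\tilde\mu(v)=\mu(v)+d(v)/(8k)$, and define $\tilde d$ accordingly. The total of $\tilde\mu$ is less than $M_j/(4k)$. Lemma 4, applied with $\tilde\mu$, gives a partition with $\sum\tilde d(A)<M_j/(2k)$. If every part had $\tilde d(A)\le\theta_{j+1}/2$, we could refine these parts in $F$ by Lemma 4 and obtain $M_{j+1}<M_j/k$. Hence some part has

$$\tilde d(A)>\theta_{j+1}/2=2\Gamma\theta_j.$$

Consider $F'\langle A\rangle$, formed with $\tilde\mu$. Its vertices satisfy $\tilde d(v)\le2d(v)\le\tilde d(A)/\Gamma$, and its total volume is at most $2\operatorname{vol}(A)\le16k\,\tilde d(A)$. By Lemma 7 it is $r$-robust. Extend its labelling arbitrarily to $F'$.

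Let $w(Y)<r$, and let $S$ be the component of $F'-Y$ that contains the majority component of $F'\langle A\rangle-Y$. Then $S$ contains a model, and $\operatorname{vol}(S)>\tilde d(A)/4>\theta_j$. If $\mu(S)\le|\mu|/2$, then $d(S)\le2\delta(S)<2r\le\theta_j/2$, contrary to (3). So $S$ is a majority component. ∎

### 3.4. Grids that survive pruning

One inexpensive closed set can contain the heads of many arcs, because those heads may share their descendants. The next lemma converts this shared cost into additive edge weights. Put

$$t_0=32c_1L(4\Gamma)^{h+1},\qquad\Lambda=2^{13}N^5L^4t_0.$$

A *split* of a DAG $J$ on a node set $U$ is a pair $(X,C)$ of subsets of $U$ such that $X$ is closed in $J$, $|C|\le t_0$, and every component of $J-X-C$ has at most $|U|/2$ nodes.

**Lemma 9.** *Let $J$ have at most $n$ nodes, with positive weights $\omega$. Suppose that the removal of fewer than $\zeta$ nodes leaves no grid minor, and that every split has $\omega(X)\ge\rho>0$. Then there is a labelling such that, for every closed $X$ with $\omega(X)<\rho/\Lambda$, some component of $J-X$ contains a model and has more than $|U|/8$ nodes.*

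**Proof.** Note that $|U|>t_0$. Let $\theta=\rho/t_0$. Call $v$ *light* if $\omega(\operatorname{desc}(v))<\theta$, and *heavy* otherwise. The light nodes form a closed set.

*An auxiliary graph.* The vertices of $Q$ are the nodes of $U$ and a *relay* $\hat v$ for each light $v$. Heavy nodes have capacity $\theta$, light nodes have capacity $\rho$, and $\hat v$ has capacity $\omega(v)$. Arcs between heavy nodes are edges of $Q$. In addition, join $u$ to $\hat v$ whenever there is a directed path from $u$ to $v$, possibly of length zero, whose nodes after $u$ are light. Fix one such path for each of these edges.

Let $S\subseteq V(Q)$ have capacity less than $\rho$. Then $C=S\cap U$ consists of fewer than $t_0$ heavy nodes. Let $X$ be the set of light nodes all of whose descendants have their relays in $S$. This set is closed and weighs less than $\rho$, so $(X,C)$ is not a split. The ends of each arc of $J-X-C$ are joined in $Q-S$, directly or through a relay. Therefore

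$$\text{some component of }Q-S\text{ contains more than half of }U.\tag{4}$$

*A flow.* Let $\lambda=\rho/(c_1L|U|^2)$. We claim that, for some $T\subseteq U$ with $|T|>|U|/2$, one can route $\lambda$ between all pairs of $T$ in $Q$. Suppose not, and start with $T=U$. While $|T|>|U|/2$, take a partition from (F3), named so that $|T\cap A|\le|T\cap B|$, and replace $T$ by $T\cap B$. The separator has capacity less than $\rho/|U|$ times the number of terminals discarded. So the union of all the separators has capacity less than $\rho$. A component left by this union either always lies on the side $B$, or lies on the side $A$ for a first time. In both cases it contains at most half of $U$, contrary to (4).

Fix such a set $T$ and such a flow. Replace each passage $u,\hat v,u'$ through a relay by the fixed paths from $u$ and $u'$ to $v$. The flow paths become walks in $J$.

*Clusters.* We use the least-element device of Cohen [8]. Order the light nodes at random, and let the *root* of a light node be its earliest light ancestor. The nodes with a common root form a cluster. Each heavy node is a cluster by itself. Every directed path from a root to a member of its cluster stays in the cluster. Hence a cluster remains connected, or becomes empty, when a closed set is removed.

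Along a directed path the sets of light ancestors increase. The number of light clusters on the path is therefore at most the number $\xi$ of left-to-right minima in a random permutation of at most $n$ elements, and each cluster occupies an interval of the path. Since $\mathbb E\,2^\xi\le n+1$, we have $\Pr(\xi>4L)\le(n+1)/n^4$. There are at most $n^2$ fixed paths. We can thus choose an order in which each has at most $4L$ arcs between clusters.

*A weighted graph.* Contract the clusters of $J$ to obtain $F$, keeping parallel edges. Shorten each flow walk to a path of $F$, and let $w$ be the resulting flow on each edge. Give each node of $T$ measure $\lambda|T|/2$. A cut that divides $T$ into $T_1$ and $T_2$ weighs at least $\lambda|T_1||T_2|$. So $F$ is 1-linked, and

$$|\mu|\ge\frac{\rho}{8c_1L}=(4\Gamma)^{h+1}\cdot4\theta.$$

The walks meeting any one cluster carry flow at most $\theta$. For a heavy node this is its capacity. A walk meeting a light cluster uses the relay of a descendant of the root, and these relays have total capacity less than $\theta$. Each terminal is an end of flow $\lambda(|T|-1)$, which is at least its measure. It follows that every cluster has $\delta\le2\theta$ and $\mu\le2\theta$. Since $F$ is a minor of $J$, Lemma 8 applies with $4\theta$ in place of $\theta$. Thus $F$ is $\theta/(2^{10}N^5L^3)$-robust. Give each node of $J$ the label of its cluster.

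*Pruning.* Let $X$ be closed, with $\omega(X)<\rho/\Lambda$. All its nodes are light. Let $Y$ be the set of edges of $F$ whose arcs have their head in $X$. A fixed path containing such an arc ends in $X$. The relays of $X$ have total capacity $\omega(X)$, and a passage through a relay gives at most $8L$ edges of $F$. Hence

$$w(Y)\le8L\,\omega(X)<\theta/(2^{10}N^5L^3).$$

Likewise, a flow path with an end in $X$ uses a relay of $X$, so $T\cap X$ has measure at most $2\omega(X)\le|\mu|/4$. Expand the majority component of $F-Y$ and remove $X$. The result is connected and contains a model. It has more than $|T|/4>|U|/8$ nodes. ∎

### 3.5. Proof of Theorem 1

A prunable set $X$ *defeats* a labelling if the $R$-part of $H-X$ contains no model. If some labelling cannot be defeated, we are done. Otherwise let $r$ be the least integer such that every labelling is defeated by a set of size at most $r$. We prove, for a suitable $c$ and all $t\ge(gL)^c$, that

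$$b_t(H,E,R)\le(gL)^c\,r^{1+\varepsilon}.\tag{5}$$

This gives $r\ge b_t(H,E,R)^{1-\varepsilon}/t$, as required.

*A first pruning.* Take a largest family of disjoint grid minors in the $R$-part of $H$, and label each as a model. Let $X_0$ defeat this labelling, with $|X_0|\le r$, and let $V_0$ be the $R$-part of $H-X_0$. All but at most $r$ members of the family avoid $X_0$, and hence lie outside $V_0$. By maximality, $V_0$ contains at most $r$ disjoint grid minors.

We now use an argument of Robertson and Seymour [19]. The graph $H[V_0]$ has no grid minor of side $g(r+1)$, so it has a tree decomposition with bags of size at most $(g(r+1))^{c_0}$. A family of subtrees of a tree with no $r+1$ disjoint members is met by $r$ tree nodes. Hence the union $Z$ of at most $r$ bags meets every $g\times g$ grid minor in $V_0$. Use Lemma 9 with

$$\zeta=|Z|+1,\qquad h=\lceil5(c_0+2)/\varepsilon\rceil.$$

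Then $3\zeta\le(g(r+1))^{c_0+2}$, and so

$$t_0=(gL)^{O(1/\varepsilon)},\qquad\Lambda\le(gL)^{O(1/\varepsilon)}(r+1)^\varepsilon.\tag{6}$$

*Rounds.* Maintain a prunable set $X^*$, initially $X_0$, and a set $C^*$, initially empty. The *pieces* are the components left when $C^*$ is removed from the $R$-part of $H-X^*$. Perform the following round while there are pieces.

In each piece $U$, call a node *protected* if it is in $E$ or has a child outside $U\cup X^*$. Give protected nodes weight $\Lambda n+1$ and other nodes weight 1. Let $(X_U,C_U)$ be a split of $H[U]$ in which $X_U$ has the least possible weight, $\rho_U$. If $\rho_U>0$, label $U$ by Lemma 9. Label all remaining nodes arbitrarily, and let $X$ defeat the labelling, with $|X|\le r$. Each piece is of one of three types.

- **Type (a): $X$ contains a neighbor of $U$ outside $U\cup X^*$.** That neighbor belongs to $C^*$.
- **Type (b): not (a), and $|X\cap U|\ge\rho_U/\Lambda$.** Then $X_U$ has no protected node. So $X^*\cup X_U$ is prunable, and $|X_U|\le\Lambda|X\cap U|$.
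- **Type (c): not (a), and $|X\cap U|<\rho_U/\Lambda$.** The set $X\cap U$ is closed in $H[U]$ and has no protected node. By Lemma 9, a component of $H[U]-X$ with more than $|U|/8$ nodes contains a model. Since $X$ defeats the labelling, this component lies outside the $R$-part of $H-X$.

Add $X$ to $X^*$. For every piece of type (b), also add $X_U$ to $X^*$ and $C_U$ to $C^*$. The round adds at most $(1+\Lambda)r$ nodes to $X^*$.

*Counting.* Each new piece lies in an old one, so the pieces of successive rounds form a forest. Along a chain in this forest, a round of type (b) or (c) multiplies the size by at most $7/8$. There are at most $7L$ such rounds. A node of $C^*$ adjacent to a piece belongs to $C_U$ for an earlier piece $U$ of the same chain. The chain has at most $7Lt_0$ such nodes, and each round of type (a) moves a new one into $X^*$. So there are at most $14Lt_0$ rounds.

At the end, the $R$-part of $H-X^*$ lies in $C^*$. Give each piece the bag formed by the sets $C_U$ on its chain, up to and including itself. Adjacent nodes of $C^*$ were chosen on a common chain, so these bags give a tree decomposition of width less than $7Lt_0$. Also $|X^*|\le r+14Lt_0(1+\Lambda)r$. Together with (6), this proves (5). ∎

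## 4. Complexity of next-best explanations

An instance of NEXT-BEST consists of a network, evidence, and a list of $K\ge1$ distinct explanations, each at least as probable as every unlisted one. The objective is a most probable unlisted explanation, which we assume exists.

Call a nonempty closed set $D$ *$r$-cohesive* if, for every prunable $X$ with $|X|\le r$, the set $X$ contains no source of $D$ and $H[D]-X$ is connected. Let $s_t$ be the least integer $r\ge0$ such that every $r$-cohesive set can be brought to treewidth at most $t$ by removing a prunable set of size at most $r$. Put $s_t=\infty$ if there is none.

**Theorem 10.** *The following hold on every topology.*

*(a) If $s_t$ is finite, NEXT-BEST has a $t$-efficient algorithm with ratio $q^{12s_t\log(nK)}$.*

*(b) Let $q\ge8$ and $\varepsilon\in(0,1)$. There is a constant $c$, depending only on $\varepsilon$, such that NEXT-BEST is $(m,z)$-hard whenever $m\ge2$, $t\ge(mL)^c$ and $0<z\le s_t^{1-\varepsilon}/t$. This holds with $K=1$ and a unique MAP.*

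### 4.1. Second-best explanations

We prove (b). Let $r=s_t-1$, or $r=n$ if $s_t=\infty$. There is an $r$-cohesive set $D$ with $b_t(H[D],E\cap D,D)\ge s_t$. Label $H[D]$ by Theorem 1 with $R=D$, apply Construction 2, and supply the all-off MAP.

If the instance is colorable, an unlisted explanation has probability $P_0$. Suppose that it is not, and let $x$ be unlisted with $P(x)>0$. Some source is colored, since otherwise every node would be off. Either $|X(x)|\ge s_t\ge z$, or $H[D]-X(x)$ is connected and hence colored. In the second case it contains no model, by Lemma 3, and Theorem 1 again gives $|X(x)|\ge z$.

By (2), every unlisted explanation then has probability at most $(5/6)^{\lceil z\rceil}P_0$. Comparing the probability of the returned explanation with this threshold decides the instance. ∎

### 4.2. Kth-best explanations

We prove (a). Write $s=s_t$, and let $x^*$ be a best listed explanation. Comparison with greedy completion gives, for every explanation $y$ and prunable $X$,

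$$W_{V\setminus X}(y)\le q^{|X|}P(x^*),\qquad W_X(x^*)\ge q^{-|X|}.\tag{7}$$

Let $D(y)$ be the set of descendants of the nodes at which $y$ differs from $x^*$, and let $\operatorname{src}(y)$ be its set of sources. *Lazy* completion on $X$ is like greedy completion, except that a node takes its value in $x^*$ whenever all its proper ancestors have theirs. By (7) it gives $W_X\ge q^{-2|X|}$. The resulting explanation has no source in $X$.

Call a node *cheap* if it lies in a prunable set of size at most $s$. Every $s$-cohesive set contains a node that is not cheap, and two such sets that share such a node have an $s$-cohesive union. So there are at most $n$ maximal $s$-cohesive sets $D$. The advice lists them. For each it gives a prunable $X_D\subseteq D$ of size at most $s$ and a decomposition of $H[D]-X_D$ of width at most $t$.

The algorithm returns the best unlisted explanation among the following candidates.

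1. Take a listed $x$, a node $v$ with $\operatorname{desc}(v)$ prunable, and a value for $v$. Keep $x$ outside $\operatorname{desc}(v)$, give $v$ that value, and complete greedily.
2. Take listed $x,x'$ for which $I=D(x)\cap D(x')$ is prunable. Use $x$ on $D(x)\setminus I$, use $x'$ on $D(x')\setminus I$, use $x^*$ outside both sets, and complete greedily on $I$. Call the result $x\oplus x'$.
3. For each maximal $D$, consider the assignments to $V\setminus X_D$ that respect the evidence and agree with $x^*$ outside $D$. Take the $K+1$ with greatest $W_{V\setminus X_D}$, or all of them if there are fewer, and complete each greedily.

This algorithm is $t$-efficient. The second operation adapts partition crossover [24]. For $u\notin I$ we have $f_u(x\oplus x')f_u(x^*)=f_u(x)f_u(x')$, so (7) gives

$$P(x\oplus x')\ge q^{-2|I|}P(x)P(x')/P(x^*).\tag{8}$$

**Claim.** *If an unlisted $y$ agrees with a listed explanation outside a prunable set $X$, then some unlisted candidate has probability at least $q^{-2|X|}P(y)$.*

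To see this, shrink $X$ to a minimal prunable set with this property. It is nonempty; let $v$ be one of its sources. Some listed $x$ agrees with $y$ outside $X$ and has $P(x)\ge q^{-|X|}W_{V\setminus X}(y)$. Indeed, the greedy completion of $y$ on $X$ is either listed or no more probable than any listed explanation. The first kind of candidate, formed from $x$, $v$ and $y_v$, agrees with $y$ outside $X\setminus\{v\}$. It is unlisted by minimality. Its probability is at least $P(x)f_v(y)q^{-|X|}\ge q^{-2|X|}P(y)$. This proves the Claim.

Now let $y$ be a best unlisted explanation. We modify $y$, keeping it unlisted, until a candidate is nearly as probable.

*Cheap sources.* Let $p=\lfloor\log K\rfloor+1$. Suppose first that $\operatorname{src}(y)$ contains $p$ cheap nodes, and let $X$ be the set of their descendants, so that $|X|\le ps$. Use $x^*$ outside $X$, give each of the $p$ nodes its value in either $y$ or $x^*$, and complete greedily. By (7), each of these $2^p>K$ explanations has probability at least $q^{-2|X|}P(y)$. One of them is unlisted, and the Claim finishes the proof with a total loss of $q^{4ps}$.

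Otherwise, recomplete $y$ lazily on the descendants of its cheap sources. If the result is listed, apply the Claim to $y$. If not, replace $y$ by the result. The loss is at most $q^{2ps}$, and $y$ now has no cheap source.

*The cohesive case.* Suppose that $D(y)$ is $s$-cohesive, and let $D$ be a maximal such set containing it. If no candidate formed from $D$ agrees with $y$ outside $X_D$, then all $K+1$ of them have probability at least $q^{-s}P(y)$, and one is unlisted. If some candidate does agree, it satisfies the same bound, and either it is unlisted or the Claim applies. We finish with a further loss of at most $q^{2s}$.

*The remaining case.* Otherwise there is a prunable $X\subseteq D(y)$, with $|X|\le s$, such that $D(y)\setminus X$ divides into nonempty sets $U_1,U_2$ with no arc between them. The sets $S_i=U_i\cap\operatorname{src}(y)$ are nonempty and partition $\operatorname{src}(y)$. Moreover $U_i\subseteq\operatorname{desc}(S_i)\subseteq U_i\cup X$.

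Let $y_i$ equal $y$ on $U_i$ and $x^*$ on the rest of $V\setminus X$, with lazy completion on $X$. Then $\operatorname{src}(y_i)=S_i$. For $u\notin X$ we have $f_u(y_1)f_u(y_2)=f_u(y)f_u(x^*)$. Hence

$$P(y_1)P(y_2)\ge q^{-4s}P(y)P(x^*),\tag{9}$$

and in particular $P(y_i)\ge q^{-4s}P(y)$. Up to symmetry there are three possibilities.

- *Neither $y_i$ is listed.* Replace $y$ by one with at most half its sources.
- *Both are listed.* The candidate $y_1\oplus y_2$ agrees with $y$ outside $X$. By (8) and (9), its probability is at least $q^{-6s}P(y)$. Either it is unlisted or the Claim applies, and we finish.
- *Only $y_1$ is listed.* Every listed $x$ with $\operatorname{src}(x)\subseteq S_2$ has $P(x)\ge P(y_2)$. So $y_1\oplus x$ has probability at least $q^{-6s}P(y)$, and its source set is $S_1\cup\operatorname{src}(x)$. If one of these candidates is unlisted, we finish. Otherwise replace $y$ by $y_2$. This at least halves the number of subsets of $\operatorname{src}(y)$ that are source sets of listed explanations.

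The last number lies between 1 and $K$, because $\operatorname{src}(x^*)=\emptyset$. Neither it nor $|\operatorname{src}(y)|$ ever increases. So there are at most $\log(nK)$ replacements, and the exponent of the total loss is at most

$$2ps+4s\log(nK)+6s\le12s\log(nK).\qquad∎$$

## 5. Complexity of dynamic abduction

We are given old evidence on $E_1$, a MAP $x^*$ for it, and new evidence on $E_2$. One evidence set extends the other. The objective is a MAP for the new evidence. The topology now specifies $G$, $E_1$ and $E_2$.

Let $H=G_{E_2}$, and let $S$ be the set of nodes observed in exactly one of the two evidence sets. Let $R$ consist of the ancestors of $S$ in $H$ and the children of $S$ in $G$. Define

$$a_t=b_t(H,E_2,R).$$

**Theorem 11.** *The following hold on every topology, for both expanding and diminishing evidence.*

*(a) If $a_t$ is finite, dynamic abduction has a $t$-efficient algorithm with ratio $q^{2a_t}$.*

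*(b) Let $q\ge8$ and $\varepsilon\in(0,1)$. There is a constant $c$, depending only on $\varepsilon$, such that dynamic abduction is $(m,z)$-hard whenever $m\ge2$, $t\ge(mL)^c$ and $0<z\le a_t^{1-\varepsilon}/t$. This holds even if the old MAP is unique.*

### 5.1. Reusing the old explanation

We prove (a). Let $X$ attain $a_t$. Let $U$ be the $R$-part of $H-X$, and let $U'$ be the rest of $H-X$. The algorithm maximizes $W_U$ under the new evidence, keeps $x^*$ on $U'$, and completes greedily on $X$.

The set $U'$ contains no node of $S$ and no child of $S$. So $W_{U'}$ is the same function of the values on $U'$ under both evidence sets. Let $y$ be a new MAP, and put $B=U\cup(X\cap\operatorname{anc}(S))$. Form $x'$ by using $x^*$ on $B$, using $y$ on $U'$, and completing greedily on $X\setminus\operatorname{anc}(S)$.

Since $S\subseteq B$, this is an explanation of the old evidence. Every parent in $G$ of a node of $B$ lies in $B$ or in $E_1\cap E_2$. Hence $W_B(x')=W_B(x^*)>0$. From $P(x')\le P(x^*)$ we obtain

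$$W_{U'}(x^*)\ge q^{-|X|}W_{U'}(y).$$

The output therefore has probability at least $q^{-2|X|}W_U(y)W_{U'}(y)\ge q^{-2|X|}P(y)$. ∎

For (b), label $H$ by Theorem 1 with the set $R$ above, and apply Construction 2 with $E=E_2$ and $D=V$. The old evidence is that every node of $E_1$ is off. In each direction we adjust the tables so that an explanation of high probability must color the $R$-part.

### 5.2. Expanding evidence

Here $S=E_2\setminus E_1$. The new evidence gives each node of $S$ the first color. Make two changes.

1. A node of $S$ with a parent in $H$ is off if all these parents are off. It takes the first color if some color is admissible, and an alarm otherwise. A node of $S$ with no parent in $H$ is off with probability $2/3$ and takes the first color with probability $1/3$.
2. Let $u\notin S$ be a child of $S$ in $G$ that is not isolated in $H$. Change those rows of its table in which some parent in $S$ is not off. If $u\notin E_2$, divide the probability of off equally among the alarms. If $u\in E_1$, let it take an alarm when its parents in $H$ are all off.

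An alarm at a node outside $E_2$ still has probability at most $1/4$, or at most $p_u/4$ at a source. So the argument for (1) bounds $W_{V\setminus E_2}$ under either evidence set, counting only the alarms outside $E_2$. The all-off assignment maximizes this product and every remaining factor. Equality requires all nodes outside $E_2$ to be off, and then all nodes of $S$ as well. So it is the unique old MAP.

For new explanations, Lemma 3 and (2) hold with $P_0$ replaced by $P_1=3^{-j}P_0$, where $j$ nodes of $S$ have no parent in $H$. A colorable instance gives an explanation of probability $P_1$.

Let $x$ be any new explanation of positive probability. By the two changes, every component of $H-X(x)$ that meets $R$ and has more than one node is colored. If the instance is not colorable, the $R$-part therefore contains no model. Then $|X(x)|\ge z$ by Theorem 1, and $P(x)\le(5/6)^{\lceil z\rceil}P_1$. ∎

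### 5.3. Diminishing evidence

Here $S=E_1\setminus E_2$. At each source in $\operatorname{anc}(S)$, multiply the probability of off by $2^{-\lceil z\rceil}$, renormalize $p_u$, and redefine $P_0$ accordingly.

The old evidence forces all of $\operatorname{anc}(S)$ to be off. The change thus multiplies the probabilities of all old explanations by the same factor, and the all-off assignment is the unique old MAP.

A colorable instance gives a new explanation of probability $P_0$. Suppose that the instance is not colorable, and let $x$ be a new explanation of positive probability. If some source in $\operatorname{anc}(S)$ is off, then

$$P(x)\le\tfrac{10}9\,2^{-\lceil z\rceil}P_0\le(5/6)^{\lceil z\rceil}P_0.$$

Otherwise every node of $R\setminus X(x)$ has a colored source among its ancestors. The $R$-part of $H-X(x)$ is then colored and contains no model. Theorem 1 and (2) give the same bound. ∎

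## 6. Additional results and concluding remarks

### 6.1. Quasi-polynomial time

**Corollary 12.** *Assume that, for some $\gamma>0$ and all large $m$, 3SAT on formulas of length $m$ needs circuits of size $2^{m^\gamma}$. Fix $q\ge8$, $\varepsilon\in(0,1)$ and $e\ge1$. There is a constant $c$ such that the following holds for all large $n$ and every $n$-node topology of in-degree at most $\log n$. Let $t=L^c$, and let $p=s_t$ for second-best explanations or $p=a_t$ for dynamic abduction. Then, for tables with $O(n)$-bit entries:*

*(i) no circuit of size $2^{L^e}$ has ratio less than $(6/5)^{\min(n,\,p^{1-\varepsilon}/t)}$;*

*(ii) if $p$ is finite, a circuit of size $2^{O(L^{c+1})}$ has ratio $q^{12pL}$.*

**Proof.** Part (ii) follows from Theorems 10(a) and 11(a). Part (i) is trivial if $p=0$. Otherwise use Theorems 10(b) and 11(b) with $m=\lceil L^{(e+1)/\gamma}\rceil$ and $z=\min(n,p^{1-\varepsilon}/t)$. The tables constructed have $O(n)$-bit entries. A circuit violating (i) would give a circuit for 3SAT of size $2^{O(L^e)}<2^{m^\gamma}$. ∎

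### 6.2. The problems are different

For comparison, consider finding a MAP with no explanation supplied. Use Construction 2 with $D=R=V$, giving off probability zero at every unobserved source. The same argument shows that this problem is $(m,z)$-hard for $0<z\le b_t(H,E,V)^{1-\varepsilon}/t$, under the conditions on $q$ and $t$ in Theorem 10(b).

Take a square grid with $n$ nodes and no evidence, and let $t\ge1$.

- Direct the arcs from black squares to white. Disjoint subgrids give $b_t(H,\emptyset,V)\ge\lfloor\sqrt n/(t+1)\rfloor^2$. But no node has more than five descendants, so $s_t\le5$. After one observation is added, pruning at most eight nodes leaves a star as the $R$-part, so $a_t\le8$.
- Direct the arcs rightwards and downwards. Now $V$ is $(n-1)$-cohesive. A remainder of treewidth at most $t$ lies within the first $t$ rows and the first $t$ columns. Hence $s_t\ge n-2t\sqrt n$.
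- Return to the first orientation, and make the white squares the leaves of a balanced binary tree directed towards its root. Without evidence, $s_t=O(\log n)$. But withdrawing an observation at the root gives $R=V$, so $a_t\ge\lfloor\sqrt n/(t+1)\rfloor^2$.

### 6.3. Concluding remarks

Some condition on $q$ is needed in Theorem 11(b). In a directed chain of binary variables, the best continuations from the two values of a node differ by a ratio that grows by at most 1 with each additional node. A grid on $n^{1/10}$ nodes, directed towards one corner and followed by a long chain, therefore admits ratio $(n+1)2^{n^{1/10}}$ without evidence: complete the grid greedily and the chain optimally. Yet withdrawing an observation at the end of the chain gives $a_t=(1-o(1))n$ for polylogarithmic $t$. Binary networks thus require a different parameter, which we have not determined.

It also remains open whether the exponent $1-\varepsilon$ in Theorem 1 can be replaced by 1, and whether advice of nearly optimal quality can be computed efficiently from the topology.
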